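# Exact Identification of Long-Term Policy Effects with an Unknown Causal Graph and Hidden Confounders

Claude

*Autonomous unpublished manuscript*

A short experiment records a treatment and early outcomes. A separate observational sample records the early outcomes and a long-term outcome. Kaynar and Mitrofanov showed that causal structure learning then returns a list of values containing the long-term effect, provided that no confounder is hidden, the treatment has no direct effect, and the samples are comparable. We drop these three conditions and let the samples share only the mechanisms other than treatment assignment. Under faithfulness, identification is then governed by one observable pattern, which we call a *witness*: a short-term variable that, given some others, responds to the experiment but does not predict the long-term outcome. If a witness exists, it certifies a surrogate set, and the effect has a unique value given in closed form. If none exists, the identified set either is {0} or is an interval that contains zero and is at least as long as the range of the outcome. We also give a search algorithm whose number of tests is optimal within a factor of three. Finally, we show that a witness remains generically necessary for identifying a nonzero effect when hidden confounding is the only departure from the earlier model.

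*Key words:* causal inference; surrogates; long-term policy effects; hidden confounding; partial identification

## 1. Introduction

Public programs are often judged by outcomes that arrive long after the decision to fund them. An agency that randomizes a food subsidy sees purchases within months, but must wait years to learn whether habits have changed. Administrative records may follow households for long enough, yet they often omit who was treated.

The surrogate index of Athey et al. (2019), which builds on Prentice (1989), joins these two sources. It predicts the long-term outcome from short-term variables in the records and compares the predictions across the experimental arms. The analyst must supply a valid surrogate set. Recent extensions also rely on supplied structure. Hung and Chen (2026) allow hidden confounders, but require designated proxies, completeness conditions, and no direct effect. Liu and Ghassami (2026) allow a direct effect, but require an instrument and an additive outcome model.

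Kaynar and Mitrofanov, cited below as KM, learn the surrogates from data. Their main result (KM Theorem 3) states that the true effect is among the values computed from the graphs returned by their COMB-PC algorithm. It assumes causal sufficiency, no direct effect, and comparability of the samples (KM Assumptions 3, 5(i) and 6). These assumptions already make the set of all short-term variables a valid surrogate set, and COMB-PC does not check them. One hidden confounder can reverse the sign of its answer (§6).

In this work, we determine exactly when the data themselves justify a surrogate analysis. The idea is that a treatment which varies but goes unrecorded is a hidden common cause of everything it affects. If it reaches the outcome by a route that a set $\mathbf S$ leaves open, then every other variable that it reaches given $\mathbf S$ must help predict the outcome. One such variable that fails to help therefore validates $\mathbf S$. We prove that when the graph is unknown, no other feature of the data can identify a nonzero effect.

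### 1.1. Contributions

- *A necessary and sufficient condition for identification.* Theorem 2 allows arbitrary hidden variables, direct effects, and confounded treatment in the observational sample. A nonzero effect is identified if and only if a witness exists. Without one, the data cannot even exclude a zero effect. The statement holds for every admissible distribution, so it also limits methods that use more than conditional independence.
- *A near-optimal search.* Suppose that there are $p$ short-term variables and that $m$ of them are needed to predict the outcome. Theorem 1 finds a witness, or shows that none exists, with at most $2p-m+m2^m$ tests. Every deterministic procedure based on these tests needs $p-m+m2^{m-1}$ of them in the worst case.
- *The exact role of causal sufficiency.* Theorem 3 keeps every assumption of KM except causal sufficiency. Generically, a nonzero effect is still identified only if a witness exists.
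- *Non-random treatment in both samples.* KM list confounding and non-random assignment as directions for future work. Proposition 3 shows that without any experiment, a witness reduces the long-term effect to a short-term effect, and that without a witness the effect is not identified.

The paper proceeds as follows. §2 collects graphical facts and related work, and §3 defines the model. §4 gives the search algorithm and §5 the identification results. §6 works through two examples and §7 concludes. Proofs are in the Appendix.

## 2. Graphical Causal Models

A causal model consists of a directed acyclic graph (DAG) $\mathcal G$ and a probability kernel $K_V$ for each vertex $V$ given its parents. We write $\perp_{\mathcal G}$ for d-separation, and $\mathrm{An}(\mathbf A)$ for the ancestors of $\mathbf A$, including $\mathbf A$ itself.

A *walk* is a sequence of adjacent vertices in which repetitions are allowed. An interior occurrence of a vertex is a *collider* if both neighboring edges point into it. A walk is *open given* $\mathbf S$ if its colliders lie in $\mathbf S$ and all its other occurrences lie outside $\mathbf S$. We use five standard facts.

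- **(G1)** d-separation implies conditional independence (Lauritzen et al. 1990).
- **(G2)** Two vertices outside $\mathbf S$ are d-connected given $\mathbf S$ if and only if an open walk joins them (Shachter 1998, Koster 2002).
- **(G3)** $A\perp_{\mathcal G}B\mid\mathbf S$ if and only if $\mathbf S$ separates $A$ from $B$ in the moral graph of $\mathrm{An}(\{A,B\}\cup\mathbf S)$. The moral graph joins parents of a common child and drops directions (Lauritzen et al. 1990).
- **(G4)** For disjoint sets, $\mathbf A\perp_{\mathcal G}\mathbf B\cup\mathbf C\mid\mathbf D$ is equivalent to each of the following (Pearl 1988):
  - $\mathbf A\perp_{\mathcal G}\mathbf B\mid\mathbf D$ and $\mathbf A\perp_{\mathcal G}\mathbf C\mid\mathbf D$;
  - $\mathbf A\perp_{\mathcal G}\mathbf B\mid\mathbf D$ and $\mathbf A\perp_{\mathcal G}\mathbf C\mid\mathbf B\cup\mathbf D$;
  - $\mathbf A\perp_{\mathcal G}\mathbf B\mid\mathbf C\cup\mathbf D$ and $\mathbf A\perp_{\mathcal G}\mathbf C\mid\mathbf B\cup\mathbf D$.
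- **(G5)** For finite state spaces with at least two states each, Lebesgue-almost every choice of kernels is *faithful*, meaning that d-connection implies dependence (Meek 1995).

### 2.1. Causal Structure Learning from Several Samples

Faithfulness can link variables that are never recorded together (Tsamardinos et al. 2012). General methods draw such conclusions by running a constraint solver over the compatible graphs (Triantafillou and Tsamardinos 2015, Hyttinen et al. 2015). Magliacane et al. (2018) use a solver to find invariant predictors, assuming no direct effect on the target.

Closest to our setting, Schkoda et al. (2024) give conditions on two marginal graphs that exclude an edge between variables recorded separately. One of them uses a child of the first variable that is not linked to the second. Their conditions are sufficient when hidden variables are allowed, and exhaustive when they are not.

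### 2.2. Identification of Treatment Effects with an Unknown Graph

Entner et al. (2013) give sound and complete rules for a single sample that records the treatment, the outcome, and pretreatment covariates. One rule infers a zero effect from a covariate that is conditionally dependent on the treatment and independent of the outcome. A witness is the same pattern, applied across samples and with post-treatment conditioning. The sufficiency half of Theorem 2 thus adapts an idea found in their work and in that of Schkoda et al. Teh (2026) characterizes transportability under Markov equivalence, but excludes hidden confounding.

To our knowledge, the necessity of a witness and the complexity of finding one have not been established before. Our necessity proof uses the unit-length bounds of Robins (1989) and Manski (1990), and splits the treatment vertex in the manner of Richardson and Robins (2013). The new step is to show that when there is no witness, faithfulness excludes no point of these bounds.

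## 3. Problem Setup

The vertices of $\mathcal G$ are a binary treatment $W$, a set $\mathbf X$ of $p$ short-term variables, a long-term outcome $Y$, and a finite set $\mathbf H$ of hidden variables. The graph and $\mathbf H$ are unknown. Members of $\mathbf X$ may precede or follow the treatment. State spaces are standard Borel, and that of $Y$ is a subset of $[0,1]$ containing $0$ and $1$.

The kernels generate the observational law $P_O$. Replacing $K_W$ by a point mass at $w$ gives the law $P_w$ of experimental arm $w$. The samples therefore share every mechanism except treatment assignment. The data and the target are

$$\mathcal D=\big(P_0(\mathbf X),\,P_1(\mathbf X),\,P_O(\mathbf X,Y)\big),\qquad \tau=E_1[Y]-E_0[Y].$$

Following Dawid (2002), we attach a regime indicator $R$ by a single edge $R\to W$. It is uniform on $\{O,0,1\}$ and selects the corresponding law. Attaching $R$ changes no d-separation among the other vertices.

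**Definition 1.** A *pair* $(Z,\mathbf S)$ consists of $Z\in\mathbf X$ and $\mathbf S\subseteq\mathbf X\setminus\{Z\}$. It is *shifted* if $Z$ and $R$ are dependent given $\mathbf S$. It is *redundant* if $Z$ and $Y$ are independent given $\mathbf S$ under $P_O$.

A pair is thus shifted when the law of $Z$ given $\mathbf S$ is not common to the two arms and the observational sample. Both properties are determined by $\mathcal D$.

### 3.1. Assumptions Linking the Two Samples

**Assumption 1 (Late Outcome).** *$Y$ has no children.*

**Assumption 2 (Overlap).** *$P_0(\mathbf X)$ and $P_1(\mathbf X)$ are absolutely continuous with respect to $P_O(\mathbf X)$.*

**Assumption 3 (Faithfulness for Pairs).** *(i) If $(Z,\mathbf S)$ is redundant, then $Z\perp_{\mathcal G}Y\mid\mathbf S$. (ii) If $(Z,\mathbf S)$ is not shifted, then $Z\perp_{\mathcal G}R\mid\mathbf S$.*

A model satisfying Assumptions 1–3 is *admissible*. The *identified set* $\mathcal T(\mathcal D)$ is the set of values of $\tau$ over all admissible models with data $\mathcal D$. The next result shows that Assumptions 2 and 3 exclude no graph.

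**Proposition 1.** *Fix any DAG satisfying Assumption 1 and finite state spaces with at least two states each. Almost every choice of kernels is admissible.*

KM treat the two samples as margins of one law (see the proof of KM Theorem 2). Their setting is the special case in which $\mathbf H=\emptyset$, $W$ has no parents, and the edge $W\to Y$ is absent. There, Assumption 3 is part of their oracle assumption. In our model, the law of $Y$ given $\mathbf X$ may differ between the arms and between the samples.

## 4. Surrogate Discovery with Experimental and Observational Data

**Definition 2 (Witness).** A *witness* is a pair that is both shifted and redundant.

There are $p2^{p-1}$ pairs. The following algorithm confines exhaustive search to the variables needed to predict $Y$, and it never constructs a graph.

> **Algorithm 1: Witness Search**
>
> 1. Let $\mathbf M$ be the set of $Z\in\mathbf X$ for which $(Z,\mathbf X\setminus\{Z\})$ is not redundant.
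> 2. For each $Z\in\mathbf X\setminus\mathbf M$: if $(Z,\mathbf M)$ is shifted, return it.
> 3. For each pair with $\{Z\}\cup\mathbf S\subseteq\mathbf M$: if it is shifted and redundant, return it.
> 4. Return "no witness".

A *test* asks whether a given pair is shifted, or whether it is redundant. Let $m=|\mathbf M|$.

**Theorem 1.** *(a) On the data of any admissible model, Algorithm 1 returns a witness if one exists and reports correctly if none does. It uses at most $2p-m+m2^m$ tests.*

*(b) Let $1\le m\le p$. Every deterministic procedure that decides from tests whether a witness exists uses at least $p-m+m2^{m-1}$ tests on some admissible model with $|\mathbf M|=m$.*

The upper bound is at most three times the lower bound. Witnesses are also common among the graphs that KM study.

**Proposition 2.** *Consider an admissible model with $\mathbf H=\emptyset$, no parents of $W$, and no edge $W\to Y$. A witness exists if and only if some child of $W$, or some other parent of such a child, is not a parent of $Y$. In that case Algorithm 1 stops within $2p$ tests.*

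For example, order the vertices with $W$ first and $Y$ last. Include each forward edge other than $W\to Y$ independently with probability $q\in(0,1)$. Each short-term variable is then a child of $W$ and not a parent of $Y$ with probability $q(1-q)$, independently of the others. A witness therefore exists with probability at least $1-(1-q+q^2)^p$.

## 5. Long-Term Treatment Effect Identification with Witnesses

Write $\mu(\mathbf S)=E_O[Y\mid\mathbf S]$ for the surrogate index. We can now state the main result.

**Theorem 2 (Exact Identification).** *Let $\mathcal D$ be the data of an admissible model.*

*(a) If $(Z,\mathbf S)$ is a witness, then $Y\perp_{\mathcal G}R\mid\mathbf S$ in every admissible model with data $\mathcal D$, and $\mathcal T(\mathcal D)$ consists of the single value*

$$\tau=E_1[\mu(\mathbf S)]-E_0[\mu(\mathbf S)].\tag{1}$$

*(b) If there is no witness, then $\mathcal T(\mathcal D)$ either equals $\{0\}$ or is an interval of length at least one that contains $0$. The second case holds whenever, in some admissible model with data $\mathcal D$, $W$ is an ancestor of $Y$ or has no parents.*

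*In particular, a nonzero effect is identified if and only if a witness exists.*

The separation in part (a) gives both surrogacy and comparability for $\mathbf S$, so these become conclusions drawn from the data. Whenever a witness exists, the conclusion of KM Theorem 3 is obtained, as a single value, without KM Assumptions 3, 5(i) and 6. Part (b) shows that no weaker condition on the data suffices for a nonzero effect. The methods of Hung and Chen (2026) and Liu and Ghassami (2026) can still apply without a witness, because they use structure supplied by the analyst.

The models that fill the interval in part (b) have a direct effect and a confounded treatment. An analyst may be willing to exclude both. Our next result shows that a witness is still needed.

**Definition 3.** A model is *classical* if it satisfies Assumption 1 and the following conditions:

1. State spaces are finite and all kernels are positive.
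2. $W$ has no parents.
3. Every directed path from $W$ to $Y$ meets $\mathbf X$.
4. Every d-connection among $\{W,Y\}\cup\mathbf X$ is a dependence under $P_O$.

If the experiment assigns treatment with probability $P_O(W=1)$, the two samples of a classical model are margins of one faithful law. All assumptions of KM then hold, except possibly causal sufficiency. Classical models are admissible, because when $W$ has no parents, dependence on $R$ and on $W$ coincide for every pair, as do the two d-connections.

**Theorem 3 (Hidden Confounding Alone).** *Fix the graph and state spaces of a classical model, with at least two states per variable. The following holds for almost every choice of kernels. If there is no witness and $\tau\ne0$, then for all sufficiently small $|\varepsilon|$ there is a classical model with the same data and effect $(1+\varepsilon)\tau$.*

The alternative models add only parentless hidden confounders. They are faithful even for statements involving both $W$ and $Y$, which neither sample can test. Generically, then, causal sufficiency can be removed from KM Theorem 3 for a nonzero effect exactly when a witness exists.

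We finally consider a short-term sample that is not randomized.

**Proposition 3.** *Let the data be $P_O(W,\mathbf X)$ and $P_O(\mathbf X,Y)$. Call a pair shifted if $Z$ and $W$ are dependent given $\mathbf S$ under $P_O$, and replace $R$ by $W$ in Assumption 3(ii). If $(Z,\mathbf S)$ is a witness, then (1) holds in every admissible model with these data. If there is no witness, the identified set is an interval of length at least one that contains $0$.*

Here the right side of (1) is an effect on a short-term quantity. It must still be identified by other means.

## 6. Numerical Examples

All variables in this section are binary.

**Example 1 (A sign error).** Take the graph with $W\to Z$, $W\to S\to Y$ and $W\to A\leftarrow H\to Y$, where $H$ is hidden. Let $W$ and $H$ be fair coins. The other variables equal one with the following conditional probabilities:

$$Z,\,S:\ 0.4+0.2W,\qquad A:\ 0.1+0.4W+0.4H,\qquad Y:\ 0.2-0.1S+0.7H.$$

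The effect is $\tau=-0.02$. With a d-separation oracle, COMB-PC orients $A\to Y$ and selects the surrogates $\{S,A\}$. Direct calculation gives:

| $(s,a)$ | $(1,1)$ | $(1,0)$ | $(0,1)$ | $(0,0)$ |
|---|---|---|---|---|
| $E_O[H\mid s,a]$ | $37/54$ | $13/46$ | $33/46$ | $17/54$ |
| $P_1(s,a)-P_0(s,a)$ | $0.3$ | $-0.1$ | $0.1$ | $-0.3$ |

Its answer is therefore $-0.02+0.7(1/9+1/23)\approx0.088$. The sign error persists at all nearby faithful kernels. At those kernels $(Z,\{S\})$ is a witness, and (1) gives the true effect.

**Example 2 (The case $\mathcal T=\{0\}$ occurs).** Take the graph with $B\to W\to A$, $B\to A$ and $A\leftarrow H\to Y$, where $H$ is hidden. Choose admissible kernels with $P_O(B=1)\in[0.4,0.6]$, such that $W=B$ and $A=W$ each have probability at least $0.99$ for all parent values. The only redundant pair is $(B,\emptyset)$. It is not shifted, so there is no witness.

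Consider any admissible model with these data. Since $P_O(W=w,\,\cdot\,)\le P_w(\cdot)$, we have $P_O(A\ne W)\le0.02$. The data give $P_O(A\ne B)\le0.02$, so $P_O(W\ne B)\le0.04$. Hence $W$ and $B$ are dependent, and so d-connected. A directed path from $W$ to $Y$ would then d-connect $B$ and $Y$, contrary to Assumption 3(i). Thus $\mathcal T(\mathcal D)=\{0\}$.

Deleting the edge $B\to W$ changes the answer to no test, but by Theorem 2(b) it gives an interval of length at least one. The tests therefore cannot separate the two cases of part (b).

## 7. Conclusion, Limitations, and Future Research

When the causal graph is unknown and confounders may be hidden, a nonzero long-term effect is identified exactly when a witness exists. This has a consequence for study design. A variable that responds to treatment but adds nothing to the prediction of the outcome is worth recording, because it can validate the surrogates.

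Our results have three limitations. First, they concern population distributions. Redundancy is a null hypothesis, and we give no finite-sample guarantee. Second, the samples must share their other mechanisms, and Assumption 3(i) is credible only if the treatment varies in the observational sample. It should not be assumed for records that predate the treatment. Third, we do not compute the endpoints of the interval in Theorem 2(b). Finding them, and allowing further differences between the populations, are natural next steps.

## References

Athey S, Chetty R, Imbens GW, Kang H (2019). The surrogate index: Combining short-term proxies to estimate long-term treatment effects more rapidly and precisely. NBER Working Paper 26463.

Dawid AP (2002). Influence diagrams for causal modelling and inference. *International Statistical Review* 70:161–189.

Entner D, Hoyer P, Spirtes P (2013). Data-driven covariate selection for nonparametric estimation of causal effects. *AISTATS*, PMLR 31:256–264.

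Hung TC, Chen YC (2026). The proximal surrogate index: Long-term treatment effects under unobserved confounding. arXiv:2601.17712.

Hyttinen A, Eberhardt F, Järvisalo M (2015). Do-calculus when the true graph is unknown. *UAI*.

Kaynar N, Mitrofanov D. Long-term policy impact estimation with causal structure learning. Working paper.

Koster JTA (2002). Marginalizing and conditioning in graphical models. *Bernoulli* 8:817–840.

Lauritzen SL, Dawid AP, Larsen BN, Leimer HG (1990). Independence properties of directed Markov fields. *Networks* 20:491–505.

Liu J, Ghassami A (2026). Causal inference for long-term effects from separate treatment and outcome data. arXiv:2612.00715.

Magliacane S, van Ommen T, Claassen T, Bongers S, Versteeg P, Mooij JM (2018). Domain adaptation by using causal inference to predict invariant conditional distributions. *NeurIPS*.

Manski CF (1990). Nonparametric bounds on treatment effects. *American Economic Review* 80:319–323.

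Meek C (1995). Strong completeness and faithfulness in Bayesian networks. *UAI*.

Pearl J (1988). *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

Prentice RL (1989). Surrogate endpoints in clinical trials: Definition and operational criteria. *Statistics in Medicine* 8:431–440.

Richardson TS, Robins JM (2013). Single world intervention graphs (SWIGs). CSSS Working Paper 128, University of Washington.

Robins JM (1989). The analysis of randomized and non-randomized AIDS treatment trials using a new approach to causal inference in longitudinal studies. In *Health Service Research Methodology: A Focus on AIDS*, 113–159.

Schkoda D, Faller PM, Blöbaum P, Janzing D (2024). Cross-validating causal discovery via Leave-One-Variable-Out. arXiv:2411.05625.

Shachter RD (1998). Bayes-Ball: The rational pastime. *UAI*.

Teh KZ (2026). Transporting causal effects across domains under Markov equivalence. arXiv:2612.07880.

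Triantafillou S, Tsamardinos I (2015). Constraint-based causal discovery from multiple interventions over overlapping variable sets. *JMLR* 16:2147–2205.

Tsamardinos I, Triantafillou S, Lagani V (2012). Towards integrative causal analysis of heterogeneous data sets and studies. *JMLR* 13:1097–1157.

## Appendix

Throughout, the parents of $W$ do not include $R$, and we omit braces around single vertices. By (G1) and Assumption 3, in an admissible model a pair is redundant exactly when $Z\perp_{\mathcal G}Y\mid\mathbf S$. It is shifted exactly when $Z\not\perp_{\mathcal G}R\mid\mathbf S$.

### A. Two Graphical Lemmas

Both necessity proofs rely on the following property of a graph:

$$Z\not\perp_{\mathcal G}W\mid\mathbf S\ \Longrightarrow\ Z\not\perp_{\mathcal G}Y\mid\mathbf S\qquad\text{for every pair }(Z,\mathbf S).\tag{2}$$

**Lemma 1.** *Suppose that an admissible model has no witness, and that $W$ is an ancestor of $Y$ or has no parents. Then (2) holds.*

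*Proof.* Let $\omega$ be a walk from $W$ to $Z$ that is open given $\mathbf S$ and does not use $R$.

Suppose first that its first edge points out of $W$. Prefixing $R\to W$ gives an open walk, so $(Z,\mathbf S)$ is shifted. Since there is no witness, the pair is not redundant, and $Z\not\perp_{\mathcal G}Y\mid\mathbf S$.

Otherwise $W$ has a parent, so there is a directed path from $W$ to $Y$. If this path avoids $\mathbf S$, join it to $\omega$ at $W$. The junction is not a collider, so we obtain an open walk between $Y$ and $Z$. If the path meets $\mathbf S$, follow it to its first vertex in $\mathbf S$, return along it to $W$, and continue with $\omega$. This walk is open and its first edge points out of $W$, so the first case applies. ∎

Call a DAG $\mathcal G'$ an *expansion* of $\mathcal G$ if it has the vertices of $\mathcal G$ and some new hidden vertices, and meets the following condition. Let $\psi$ fix the old vertices and send the new ones to $W$. For each edge $A\to B$ of $\mathcal G'$, either $\psi(A)=\psi(B)=W$, or $\psi(A)\to\psi(B)$ is an edge of $\mathcal G$ or the edge $W\to Y$. In particular, $Y$ has no children in $\mathcal G'$.

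**Lemma 2.** *Let $\mathcal G'$ be an expansion of $\mathcal G$ and let $(Z,\mathbf S)$ be a pair. For $A\in\{R,W\}$, $Z\perp_{\mathcal G}A\mid\mathbf S$ implies $Z\perp_{\mathcal G'}A\mid\mathbf S$. If $\mathcal G$ satisfies (2), the same holds for $A=Y$.*

*Proof.* Take an open walk from $Z$ to $A$ in $\mathcal G'$. The vertex $Y$ is not interior to it, since it would be a collider outside $\mathbf S$.

Apply $\psi$ and merge each maximal run of consecutive copies of $W$. No vertex of a run lies in $\mathbf S$, so the run contains no collider. The two edges bordering an interior run therefore do not both point into it, and the merged vertex is not a collider. All other occurrences keep their status.

The result is an open walk in $\mathcal G$ with $W\to Y$ added. The added edge can appear only if $A=Y$, and only as the last edge. In that case deleting it gives $Z\not\perp_{\mathcal G}W\mid\mathbf S$, and (2) gives $Z\not\perp_{\mathcal G}Y\mid\mathbf S$. In every other case the walk lies in $\mathcal G$. ∎

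### B. Proofs

**Proof of Proposition 1.** Almost all kernels are positive, which gives Assumption 2. Assumption 3(i) follows from (G5).

For Assumption 3(ii), suppose that $Z\not\perp_{\mathcal G}R\mid\mathbf S$. Apply (G5) to the graph with a binary indicator in place of $R$. This gives positive kernels for the other variables and two kernels for $W$ that produce different laws of $Z$ given $\mathbf S$. At least one of these laws differs from $P_0(Z\mid\mathbf S)$, which does not involve $K_W$. Hence some polynomial

$$P_O(z,\mathbf s)P_0(\mathbf s)-P_0(z,\mathbf s)P_O(\mathbf s)$$

in the kernel entries is not identically zero, and so it vanishes only on a null set. There are finitely many pairs. ∎

**Proof of Theorem 1.** *Part (a).* For $\mathbf T\subseteq\mathbf X$ and $A\in\{R,Y\}$, define

$$\mathrm{Bd}_{\mathbf T}(A)=\{V\in\mathbf T: V\not\perp_{\mathcal G}A\mid\mathbf T\setminus V\}.$$

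Repeated use of (G4) gives

$$A\perp_{\mathcal G}\mathbf T\setminus\mathbf N\mid\mathbf N\qquad\text{whenever }\mathrm{Bd}_{\mathbf T}(A)\subseteq\mathbf N\subseteq\mathbf T.\tag{3}$$

Since $\mathbf M=\mathrm{Bd}_{\mathbf X}(Y)$, every pair examined in Step 2 is redundant. Any returned pair is therefore a witness. The three steps use at most $p$, $p-m$ and $2\cdot m2^{m-1}$ tests.

Suppose that Step 2 returns nothing. Then $R\perp_{\mathcal G}\mathbf X\setminus\mathbf M\mid\mathbf M$ by (G4), so $\mathrm{Bd}_{\mathbf X}(R)\subseteq\mathbf M$. Given any witness $(Z,\mathbf S)$, we construct one inside $\mathbf M$.

Let $\mathbf A=\mathrm{An}(\{Z,Y\}\cup\mathbf S)$ and $\mathbf T=\mathbf A\cap\mathbf X$, and let $\Gamma$ be the moral graph of $\mathbf A$. An open walk from $R$ to $Z$ is directed until it reaches $\mathbf S$ or ends, so $R\in\mathbf A$. By (G3), $\mathbf S$ separates $Z$ from $Y$ in $\Gamma$, and $\Gamma$ has a path from $R$ to $Z$ that avoids $\mathbf S$. This path must avoid $Y$. Let $Z'$ be its first vertex in $\mathbf X$.

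The set $\mathbf S$ separates $Z'$ from $Y$ in $\Gamma$, and so does the larger set $\mathbf T\setminus Z'$. The segment from $R$ to $Z'$ avoids $(\mathbf T\setminus Z')\cup Y$. Since $\mathrm{An}(\mathbf T\cup Y)=\mathbf A$, (G3) gives

$$Z'\perp_{\mathcal G}Y\mid\mathbf T\setminus Z',\qquad Z'\not\perp_{\mathcal G}R\mid(\mathbf T\setminus Z')\cup Y.$$

By (G4), these imply $Z'\in\mathrm{Bd}_{\mathbf T}(R)\setminus\mathrm{Bd}_{\mathbf T}(Y)$.

Next, $\mathrm{Bd}_{\mathbf T}(A)\subseteq\mathrm{Bd}_{\mathbf X}(A)$ for $A\in\{R,Y\}$. Indeed, for $V\in\mathrm{Bd}_{\mathbf T}(A)$, the moral graph of $\mathrm{An}(\mathbf T\cup A)\subseteq\mathbf A$ has a path from $V$ to $A$ avoiding $\mathbf T\setminus V$. This path avoids $\mathbf X\setminus V$ and persists in the moral graph of $\mathrm{An}(\mathbf X\cup A)$.

Thus both boundaries in $\mathbf T$ lie in $\mathbf N=\mathbf T\cap\mathbf M$, and $Z'\in\mathbf N$. Applying (3) to $\mathbf N\setminus Z'$ gives $Y\perp_{\mathcal G}Z'\mid\mathbf N\setminus Z'$. Applying it to $\mathbf N$ gives $R\perp_{\mathcal G}\mathbf T\setminus\mathbf N\mid\mathbf N$. If also $R\perp_{\mathcal G}Z'\mid\mathbf N\setminus Z'$, then (G4) would give $R\perp_{\mathcal G}Z'\mid\mathbf T\setminus Z'$, which is false. So $(Z',\mathbf N\setminus Z')$ is a witness, and Step 3 returns a witness.

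*Part (b).* Fix $\mathbf M\subseteq\mathbf X$ of size $m$. Give each graph below admissible binary kernels, using Proposition 1.

In the base graph, $W$ points to every member of $\mathbf M$, every member of $\mathbf M$ points to $Y$, and there are no other edges. A pair whose first entry is in $\mathbf M$ is shifted and not redundant. All other pairs are redundant and not shifted. There is no witness, and Step 1 returns $\mathbf M$. We compare this graph with two families.

For $V\in\mathbf X\setminus\mathbf M$, add the edge $W\to V$. Then $(V,\mathbf M)$ is a witness. Only tests with first entry $V$ change their answers.

For a pair $(Z,\mathbf S)$ inside $\mathbf M$, let $\mathbf L=\mathbf M\setminus(\mathbf S\cup Z)$, and build a graph with the following edges:

- $W\to V$ for $V\in\mathbf M$, and $Z\to V$ for $V\in\mathbf M\setminus Z$;
- $V\to Y$ for $V\in\mathbf S$;
- $V\leftarrow H_V\to Y$ for $V\in\mathbf L$, with distinct hidden variables $H_V$.

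Here $Z$ is d-connected to $Y$ if the conditioning set omits a member of $\mathbf S$ or contains a member of $\mathbf L$. Otherwise the two are d-separated, because members of $\mathbf L$ have no children. So $(Z,\mathbf S)$ is a witness. The only answers that differ from the base graph concern pairs $(Z,\mathbf S')$ with $\mathbf S'\cap\mathbf M=\mathbf S$.

Each test distinguishes the base graph from at most one of these $p-m+m2^{m-1}$ graphs. A correct procedure run on the base graph must distinguish it from all of them. ∎

**Proof of Proposition 2.** All parents of $Y$ lie in $\mathbf X$ and $Y$ has no children, so $\mathbf M$ is the parent set of $Y$. No pair inside $\mathbf M$ is redundant. By Theorem 1(a), a witness exists exactly when Step 2 finds one, that is, when some $Z\notin\mathbf M$ is d-connected to $W$ given $\mathbf M$.

A child of $W$ outside $\mathbf M$ is such a $Z$. If all children lie in $\mathbf M$, so is any other parent of a child that lies outside $\mathbf M$. If all of these vertices lie in $\mathbf M$, every path from $W$ to $\mathbf X\setminus\mathbf M$ is blocked at its second or third vertex. ∎

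**Proof of Theorem 2.** *Part (a).* Take any admissible model with data $\mathcal D$. Since $(Z,\mathbf S)$ is shifted, there is an open walk from $R$ to $Z$. Because $W\notin\mathbf S$, the second vertex $W$ is not a collider. Deleting the first edge thus leaves an open walk from $W$ to $Z$.

If $R\not\perp_{\mathcal G}Y\mid\mathbf S$, the same argument gives an open walk from $W$ to $Y$ whose first edge points out of $W$. Join the two walks at $W$. The junction is not a collider, so $Z\not\perp_{\mathcal G}Y\mid\mathbf S$. This contradicts redundancy and Assumption 3(i).

Hence $Y\perp_{\mathcal G}R\mid\mathbf S$. By (G1), one function of $\mathbf S$ is a version of the conditional mean of $Y$ in all three regimes. It equals $\mu(\mathbf S)$ almost surely under $P_O$, and therefore under $P_0$ and $P_1$ by Assumption 2. This gives (1).

*Part (b).* Take an admissible model with data $\mathcal D$ in which $W$ is an ancestor of $Y$ or has no parents. By Lemma 1 it satisfies (2). For $a_0,a_1\in[0,1]$, define a new model as follows.

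- A new hidden binary variable $U$ receives the parents and the kernel of $W$.
- $W$ has the single parent $U$ and copies it.
- $Y$ gains the parents $U$ and $W$. If $U=W$, it follows its old kernel. If $U\ne W=w$, it is Bernoulli with mean $a_w$.

The new graph is an expansion. In the observational regime $U=W$, so the law of the old variables is unchanged. In each arm, the law of $\mathbf X$ is unchanged. The new model therefore has data $\mathcal D$, and it is admissible by Lemma 2.

In arm $w$, the law of the old variables restricted to $\{U=w\}$ is $P_O(W=w,\,\cdot\,)$, since both are given by the same product of kernels. The new mean outcome in arm $w$ is thus

$$E_O\big[Y\mathbf 1\{W=w\}\big]+a_wP_O(W\ne w).\tag{4}$$

As $(a_0,a_1)$ ranges over $[0,1]^2$, the new effect ranges over $[\theta-1,\theta]$, where

$$\theta=E_O\big[WY+(1-W)(1-Y)\big]\in[0,1].$$

This interval lies in $\mathcal T(\mathcal D)$ and contains $0$. It also contains the effect of the original model. Indeed, keeping the old kernel of $Y$ on $\{U\ne W\}$ reproduces that model's arms, so its means have the form (4).

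Every remaining admissible model has $\tau=0$, because in it $W$ is not an ancestor of $Y$. So $\mathcal T(\mathcal D)$ is either $\{0\}$ or a nonempty union of unit-length intervals that all contain $0$. Such a union is an interval. ∎

**Proof of Theorem 3.** We first specify the null set. Suppose that $A\not\perp_{\mathcal G}B\mid\mathbf D$. By (G5), some kernels make $A$ and $B$ dependent at some value of $\mathbf D$. Relabeling states moves this to any prescribed value, and independence at a fixed value is a polynomial condition. So almost all kernels are positive and make every d-connection a dependence at *every* value of the conditioning set. Fix such kernels, and suppose that there is no witness and $\tau\ne0$.

*Step 1: Construction.* Let $\pi=P_O(W=1)$, $c_w=w-\pi$ and $\Delta=P_1-P_0$. Let $\mathbf C$ be the set of children of $W$, and let $k=|\mathbf C|$. Then $k\ge1$ because $\tau\ne0$, and $Y\notin\mathbf C$ by Definition 3. For $C\in\mathbf C$, write $K_C^w$ for the kernel of $C$ at $W=w$.

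For each $C\in\mathbf C$, add a parentless hidden variable $U_C$ with edges to $C$ and $Y$. It takes the values $0,1,\mathrm{id},*$ with probabilities $\delta,\delta,\delta,1-3\delta$. When $W=w$, the new kernel of $C$ in these four cases is

$$K_C^0,\qquad K_C^1,\qquad K_C^w,\qquad\frac{(1-\delta)K_C^w-\delta K_C^0-\delta K_C^1}{1-3\delta}.$$

For small $\delta>0$ these are positive probability kernels, and their average over $U_C$ is $K_C^w$.

Let $F_j$ be the event that all $U_C$ equal $j$. For a probability vector $\nu$ on the states of $Y$, define

$$\phi=\delta^{-k}\big(\mathbf 1_{F_{\mathrm{id}}}-(1-\pi)\mathbf 1_{F_0}-\pi\mathbf 1_{F_1}\big),\qquad K'_Y=K_Y+\varepsilon\phi\,(K_Y-\nu).$$

For small $|\varepsilon|$, uniformly in $\nu$, $K'_Y$ is a positive probability kernel. The new graph $\mathcal G'$ is an expansion of $\mathcal G$ and has the same directed paths among the old vertices.

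*Step 2: Data and effect.* In arm $w$, the law of $\mathbf X\cup\mathbf H$ is $P_w$, both unconditionally and given $F_{\mathrm{id}}$. Given $F_0$ it is $P_0$, and given $F_1$ it is $P_1$. Since $P_w-(1-\pi)P_0-\pi P_1=c_w\Delta$, the new law satisfies

$$P'_w(\mathbf x,y)=P_w(\mathbf x,y)+\varepsilon c_w\big[\Delta(\mathbf x,y)-\nu(y)\Delta(\mathbf x)\big].\tag{5}$$

The bracket sums to zero over $y$, so $P'_w(\mathbf x)=P_w(\mathbf x)$. Also $(1-\pi)c_0+\pi c_1=0$, so $P'_O(\mathbf x,y)=P_O(\mathbf x,y)$. The data are therefore unchanged. Since $c_1-c_0=1$ and $\sum_{\mathbf x}\Delta(\mathbf x)=0$, the new effect is $(1+\varepsilon)\tau$.

*Step 3: New d-connections.* It remains to verify condition 4 of Definition 3. By (G4), it suffices to treat d-connections between single vertices. We use four observations, in which $\mathbf S\subseteq\mathbf X$.

(i) Statements that do not involve $Y$ agree in $\mathcal G$ and $\mathcal G'$. A d-connecting path then avoids $Y$, and hence avoids every $U_C$.

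(ii) If $Z\not\perp_{\mathcal G'}Y\mid\mathbf S$, then $Z\not\perp_{\mathcal G}Y\mid\mathbf S$, by Lemmas 1 and 2.

(iii) If $Z\not\perp_{\mathcal G'}Y\mid\mathbf S\cup W$, then $Z\not\perp_{\mathcal G}Y\mid\mathbf S\cup W$ or $Z\not\perp_{\mathcal G}W\mid\mathbf S$. To see this, note that a d-connecting path avoids the parentless vertex $W$, and that its colliders are ancestors of $\mathbf S$. Either it lies in $\mathcal G$, or it ends with $C\leftarrow U_C\to Y$. In the second case, replace that ending by $C\leftarrow W$.

(iv) In either graph, $A$ and $B$ are d-connected given $\mathbf D\cup Y$ if and only if, given $\mathbf D$, they are d-connected to each other or both are d-connected to $Y$. This follows from (G2), by cutting or joining walks at the childless vertex $Y$.

By (i), (ii) and (iv), a d-connection present in $\mathcal G'$ and absent from $\mathcal G$ has one of the four forms treated below.

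*Step 4: Each new d-connection is a dependence for some $(\varepsilon,\nu)$.* Suppose instead that the corresponding independence holds for all small $\varepsilon$ and all $\nu$. Fix a state $y$ and put $\eta=\varepsilon\nu(y)$. By (5), the independence equations at $y$ are polynomial in $(\varepsilon,\eta)$. They hold on an open subset of the plane, so they hold identically. Setting $\varepsilon=0$, we find that for every $\eta$ they are satisfied by

$$Q_w(\mathbf x)=P_w(\mathbf x,y)-\eta c_w\Delta(\mathbf x)$$

in place of $P'_w(\mathbf x,y)$. We derive a contradiction in each case.

*Case 1: $W$ and $Y$ given $\mathbf S$.* Since $W\perp_{\mathcal G}Y\mid\mathbf S$ and $\tau\ne0$, some $\mathbf s$ has $\Delta(\mathbf s)\ne0$. Independence requires $Q_1(\mathbf s)/P_1(\mathbf s)=Q_0(\mathbf s)/P_0(\mathbf s)$. The coefficients of $\eta$ on the two sides are nonzero and have opposite signs, which is a contradiction.

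*Case 2: $Z$ and $Y$ given $\mathbf S\cup W$.* By (iii), $Z\not\perp_{\mathcal G}W\mid\mathbf S$. Independence requires $Q_1(z,\mathbf s)/P_1(z,\mathbf s)$ to be constant in $z$. Its coefficient of $\eta$ is $c_1\big(P_0(z,\mathbf s)/P_1(z,\mathbf s)-1\big)$. This is not constant, because $Z$ and $W$ are dependent given $\mathbf s$.

*Case 3: $W$ and $Z$ given $\mathbf S\cup Y$.* By (iv), $W\perp_{\mathcal G}Z\mid\mathbf S$. Then (i), (iv) and (ii) give $Z\not\perp_{\mathcal G}Y\mid\mathbf S$, so (iv) forces $W\perp_{\mathcal G}Y\mid\mathbf S$. Thus $W\perp_{\mathcal G}\{Z,Y\}\mid\mathbf S$.

As in Case 1, choose $\mathbf s$ with $\Delta(\mathbf s)\ne0$. Choose $y$ so that $f(z)=P_O(y\mid z,\mathbf s)$ is not constant. Then

$$Q_w(z,\mathbf s)=P_O(z\mid\mathbf s)\big[P_w(\mathbf s)f(z)-\eta c_w\Delta(\mathbf s)\big].$$

The vectors $(P_w(\mathbf s))_w$ and $(c_w)_w$ are linearly independent, and so are $f$ and the constant vector. For $\eta\ne0$, this matrix in $(w,z)$ therefore has rank two. Independence requires rank at most one.

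*Case 4: $Z_1$ and $Z_2$ given $\mathbf S\cup\{W,Y\}$.* By (iv) and (G4), after exchanging the indices if necessary, $Z_2\perp_{\mathcal G}\{Z_1,Y\}\mid\mathbf S\cup W$. By (i) and (iv), both $Z_i$ are d-connected to $Y$ given $\mathbf S\cup W$ in $\mathcal G'$. Observation (iii) then gives $Z_2\not\perp_{\mathcal G}W\mid\mathbf S$. It also gives $Z_1\not\perp_{\mathcal G}Y\mid\mathbf S\cup W$ or $Z_1\not\perp_{\mathcal G}W\mid\mathbf S$.

Fix $\mathbf s$ and define

$$f(z_1)=P_1(y\mid z_1,\mathbf s),\qquad a(z_1)=\frac{P_0(z_1,\mathbf s)}{P_1(z_1,\mathbf s)},\qquad b(z_2)=\frac{P_0(z_2\mid\mathbf s)}{P_1(z_2\mid\mathbf s)}.$$

Then $b$ is not constant, and for a suitable $y$ at least one of $f$ and $a$ is not constant. The matrix $P_1(z_1,z_2,\mathbf s)$ is positive and has rank one, so entrywise division by it preserves rank. Independence therefore requires

$$\frac{Q_1(z_1,z_2,\mathbf s)}{P_1(z_1,z_2,\mathbf s)}=\big(f(z_1)-\eta c_1\big)+\eta c_1a(z_1)b(z_2)$$

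to have rank at most one. Since $b$ is not constant, $f-\eta c_1$ must be a multiple of $a$ for every $\eta\ne0$. Comparing two values of $\eta$ shows that $a$ is constant, and hence so is $f$. This is a contradiction.

*Step 5: Conclusion.* A d-connection already present in $\mathcal G$ is a dependence at $\varepsilon=0$. Together with Step 4, each of the finitely many d-connections under consideration has an independence equation whose polynomial in $(\varepsilon,\nu)$ is not identically zero. Choose $\nu$ so that each remains a nonzero polynomial in $\varepsilon$. None of them vanishes for sufficiently small $\varepsilon\ne0$, so the new model is classical. For $\varepsilon=0$, use the original model. ∎

**Proof of Proposition 3.** A witness gives an open walk from $W$ to $Z$. The proof of Theorem 2(a) does not use the direction of the first edge of that walk, so (1) follows as before.

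Suppose that there is no witness. In any admissible model with these data, a pair with $Z\not\perp_{\mathcal G}W\mid\mathbf S$ is shifted, and hence not redundant. So (2) holds in every such model. The construction in Theorem 2(b) preserves $P_O(W,\mathbf X,Y)$ and both laws $P_w(\mathbf X)$. It preserves the modified Assumption 3 by Lemma 2 with $A\in\{W,Y\}$. The identified set is therefore a nonempty union of unit-length intervals that all contain $0$. ∎
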